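# Which Losses Are Differences of Convex Functionals on the Wasserstein Space?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein convex-concave procedure (WCCCP) of Bonet, Aubin-Frankowski and Mroueh minimizes objectives that are differences of two totally convex functionals (DC). We ask which of the standard losses between distributions have this form. We first give a necessary and sufficient condition, in terms of the convex order, for a Lipschitz objective to have a WCCCP majorant at a given measure. We then classify the main families of losses for compactly supported targets that are bounded below on some ball. The Wasserstein and sliced Wasserstein losses $W_p^p$ and $SW_p^p$ are DC exactly when $p\ge2$. A translation-invariant integral probability metric is DC exactly when its test functions have uniformly Lipschitz gradients. For bounded target densities in dimension $d\ge 2$, the max-sliced loss is not DC even when $p=2$. These failures occur in every neighborhood of the target. Finally, for a uniform target on the cube and $p<2$, the smallest decomposition of $W_p^p$ on $n$ particles has size of order $n^{(2-p)/d}$.

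## 1 Introduction

Many methods in generative modeling and sampling move a distribution $\mu$ so as to decrease a loss that compares it with a target $\nu$. Common losses are transport costs [3, 12], their sliced versions [10, 21], and integral probability metrics (IPMs) [18] such as the Maximum Mean Discrepancy (MMD). They are typically not convex along Wasserstein geodesics.

On $\mathbb R^d$, a standard response to non-convexity is to write the objective as a difference of convex functions and to run the convex-concave procedure [25]. A decomposition usually exists, since DC functions include all $C^2$ functions and are stable under finite maxima and minima [14]. Luu et al. [16] brought DC programming to the Wasserstein space for concave parts that are potential energies. Bonet et al. [4] allowed both parts to be general totally convex functionals, introduced WCCCP, and decomposed the squared MMD by splitting its kernel. They suggest finding decompositions of more complex functionals. This raises an earlier question: *for which losses does a decomposition exist at all?*

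Smoothness does not decide the matter. The energy distance and $W_1$ are built from the same function $|x-y|$, and both are DC on configurations of $n$ particles. The first is DC on the Wasserstein space [4]. We will see that the second is not.

The available results are sufficient conditions. Besides the kernel splitting of [4], it is classical that $W_2^2$ is semiconcave [2], and Cozzi and Santambrogio [6] prove geodesic semiconvexity of $SW_2^2$ under density bounds. The closest structural work concerns a single totally convex functional. Pinzi and Savaré [20] develop its duality and subdifferential theory. Di Marino et al. [7] use its monotonicity in the convex order to show that such functionals form a small class; this monotonicity is also familiar from law-invariant risk measures [11]. Differences of such functionals need not be monotone, and we know of no earlier result excluding a DC decomposition of a standard Lipschitz loss.

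**Contributions.** We characterize the measures at which a Lipschitz objective has a WCCCP majorant (Section 3). From this criterion we derive the classification in Table 1 (Section 4). The main content is the necessity of each condition, which has to exclude every decomposition, including those tailored to the target. We then determine the sharp cost of restoring the DC structure of $W_p^p$ by discretizing or smoothing (Section 5). Proofs are in Appendices B and C.

**Table 1.** DC losses. Except in the third row, the target satisfies Assumption 1.

| Loss | DC exactly when | Ref. |
|---|---|---|
| $W_p^p$ | $p\ge2$ | Theorem 2 |
| Transport with convex cost $h(x-y)$ | $\nabla h$ is locally Lipschitz | Theorem 2 |
| $W_1$, arbitrary target, $d\ge2$ | $\nu$ has finite support | Theorem 2 |
| $W_p$ | never | Proposition 1 |
| Sinkhorn divergence with convex cost | always | Proposition 3 |
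| Translation-invariant IPM | test gradients are uniformly Lipschitz | Theorem 3 |
| Squared MMD with kernel $\psi(x-y)$ | $\psi$ is DC | Proposition 4 |
| $SW_p^p$ | $p\ge2$ | Theorem 4 |
| Max-sliced, $p\le2$, $d\ge2$, bounded density | never | Theorem 5 |

**Notation.** The target $\nu$ always has compact support, and $1\le p<\infty$. We write $\Omega$ for a compact convex subset of $\mathbb R^d$, and $\mathcal P(\Omega)$ for the probability measures on it, with the metric $W_2$. The law of a random vector $X$ is $[X]$. For a unit vector $\theta$, $\mu^\theta$ is the image of $\mu$ under $\langle\theta,\cdot\rangle$. Lebesgue measure is $\mathcal L$, and $\mathcal H^k$ is Hausdorff measure. Positive constants $c,C$ may change from line to line.

## 2 Background

**Total convexity.** A functional $\mathcal G$ is totally convex if $t\mapsto\mathcal G([(1-t)X_0+tX_1])$ is convex on $[0,1]$ for every pair of random vectors $X_0,X_1$. We denote by $\mathcal C(\Omega)$ the Lipschitz totally convex functionals on $\mathcal P(\Omega)$.

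**Convex order.** We write $\eta\preceq\mu$, and call $\eta$ a *contraction* of $\mu$, if $\int\varphi\,d\eta\le\int\varphi\,d\mu$ for every convex $\varphi$. By Strassen's theorem [22], this means that some $X\sim\mu$ and $Y\sim\eta$ satisfy $\mathbb E[X|Y]=Y$. Every $\mathcal G\in\mathcal C(\Omega)$ is monotone (see [7, Theorem 2.6]):
$$\eta\preceq\mu\quad\Longrightarrow\quad\mathcal G(\eta)\le\mathcal G(\mu).\tag{1}$$
Indeed, draw $X_1,X_2,\dots$ conditionally independently from the law of $X$ given $Y$. Their averages $\bar X_k$ converge to $Y$ in $L^2$, and $\mathcal G([\bar X_k])\le\mathcal G(\mu)$.

**DC functionals.** We use the following terminology.

**Definition 1.** A functional $\mathcal F$ is *DC on $\Omega$* if $\mathcal F=\mathcal F^+-\mathcal F^-$ on $\mathcal P(\Omega)$ with $\mathcal F^\pm\in\mathcal C(\Omega)$. The infimum of $\operatorname{Lip}\mathcal F^++\operatorname{Lip}\mathcal F^-$ is denoted $\|\mathcal F\|_{\rm DC}$. We call $\mathcal F$ *DC* if it is DC on every closed ball containing $\operatorname{supp}\nu$. We call it *DC near $\nu$* if, for some $\Omega\supset\operatorname{supp}\nu$, it agrees on a neighborhood of $\nu$ in $\mathcal P(\Omega)$ with a functional that is DC on $\Omega$.

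A continuous totally convex functional on $\mathcal P_2(\mathbb R^d)$ is bounded on a uniform neighborhood of the compact set $\mathcal P(\Omega)$. By convexity it is then Lipschitz on $\mathcal P(\Omega)$. Our negative results therefore exclude all continuous decompositions on $\mathcal P_2(\mathbb R^d)$. For $d\ge2$, continuous geodesically convex functionals on $\mathcal P_2(\mathbb R^d)$ are totally convex [5, 19], so their differences are excluded as well.

## 3 Existence of a WCCCP Step

### 3.1 An Exact Criterion

One step of WCCCP linearizes $\mathcal F^-$ at the current measure and minimizes the resulting upper bound. We isolate that bound, so as to cover decompositions that change between steps.

**Definition 2.** A *majorant* of $\mathcal F$ at $\mu\in\mathcal P(\Omega)$ is a pair $\mathcal G\in\mathcal C(\Omega)$, $\xi\in L^2(\mu;\mathbb R^d)$ such that
$$\mathcal F(\eta)\le\mathcal F(\mu)+\mathcal G(\eta)-\mathcal G(\mu)-\mathbb E\langle\xi(X),Y-X\rangle\tag{2}$$
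for all $\eta$ in a neighborhood of $\mu$ and all couplings $X\sim\mu$, $Y\sim\eta$.

A *certificate* for $\mathcal F$ at $\mu$ is a field $\xi\in L^2(\mu;\mathbb R^d)$ such that
$$\mathcal F(\eta)-\mathcal F(\mu)\le\mathbb E\langle\xi(X),X-Y\rangle\tag{3}$$
for all contractions $\eta\preceq\mu$ in a neighborhood of $\mu$ and all such couplings.

Taking $\mathcal G=\mathcal F^+$, $\xi=\nabla_{W_2}\mathcal F^-(\mu)$ and $Y=T(X)$ in (2) gives the bound used in [4]. Condition (3) no longer involves an unknown functional.

**Theorem 1.** *Let $\mathcal F:\mathcal P(\Omega)\to\mathbb R$ and $\mu\in\mathcal P(\Omega)$.*

*(a) If $\mathcal F=\mathcal F^+-\mathcal F^-$ with $\mathcal F^\pm\in\mathcal C(\Omega)$, there is a majorant $(\mathcal F^+,\xi)$ at $\mu$ with $\|\xi\|_{L^2(\mu)}\le\operatorname{Lip}\mathcal F^-$. It satisfies (2) for every $\eta\in\mathcal P(\Omega)$ and (3) for every $\eta\preceq\mu$.*

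*(b) If $(\mathcal G,\xi)$ is a majorant, then $\xi$ is a certificate. Every certificate satisfies $\xi\in\partial u$ $\mu$-a.e. for some proper convex function $u$.*

*(c) Conversely, if $\mathcal F$ is Lipschitz and $\xi$ is a certificate, then $(\mathcal G,\xi)$ is a majorant for*
$$\mathcal G=\big(\operatorname{Lip}\mathcal F+\|\xi\|_{L^2(\mu)}\big)\min_{\eta'\preceq\mu}W_2(\cdot,\eta').$$

The minimum in (c) is the convex-order projection distance studied in [1]. By (a), a functional that is DC near $\nu$ has certificates of uniformly bounded norm at all measures close to $\nu$.

### 3.2 Two Consequences

First, a DC objective cannot grow faster than quadratically around a diffuse target.

**Proposition 1.** *Suppose that $\nu$ is not singular with respect to $\mathcal L$, and that $\mathcal F(\mu)-\mathcal F(\nu)\ge cW_1(\mu,\nu)^q$ near $\nu$ for some $0<q<2$. Then $\mathcal F$ has no certificate at $\nu$.*

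Thus none of the distances $W_p(\cdot,\nu)$ is DC near $\nu$. Also, the exponent in the quadratic growth hypothesis of [4, Appendix D.3] cannot be lowered for such targets.

Second, a single convex function must compensate the curvature of all dual solutions at once. We say that a continuous function $f$ *supports* $\mathcal F$ at $\mu$ if $\mathcal F(\eta)-\mathcal F(\mu)\ge\int f\,d(\eta-\mu)$ for all $\eta\in\mathcal P(\Omega)$. Kantorovich potentials and optimal IPM test functions are examples.

**Proposition 2.** *Let $\xi\in\partial u$ be a certificate for $\mathcal F$ at $\mu$, and let $f$ support $\mathcal F$ at $\mu$. Then, for $\mu\otimes\mu$-a.e. $(x,y)$,*
$$2f\big(\tfrac{x+y}2\big)-f(x)-f(y)\le\tfrac12\langle\xi(x)-\xi(y),x-y\rangle.\tag{4}$$
*If $\mu\ge m\mathcal L|_U$ for an open convex set $U$ and some $m>0$, then $u$ is finite on $U$ and $2u+f$ is convex there.*

## 4 DC Decompositions of Standard Losses

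Most statements below use the following hypothesis, which holds for instance when $\nu$ has a continuous density.

**Assumption 1.** There are an open ball $U$ and $m>0$ such that $\nu\ge m\mathcal L|_U$.

### 4.1 Transport Costs

For convex $h:\mathbb R^d\to\mathbb R$, let $\mathcal T_h(\mu,\nu)$ be the minimum of $\mathbb E\,h(X-Y)$ over couplings of $\mu$ and $\nu$.

**Theorem 2.**

*(a) If $\nu$ is not singular, then $W_p^p(\cdot,\nu)$ is DC for $p\ge2$, and it is not DC near $\nu$ for $p<2$.*

*(b) Under Assumption 1, $\mathcal T_h(\cdot,\nu)$ is DC if and only if $h$ has a locally Lipschitz gradient.*

*(c) For $d\ge2$ and an arbitrary target, $W_1(\cdot,\nu)$ is DC if and only if $\nu$ has finite support.*

The positive halves follow from the usual semiconcavity argument. Part (b) says that no other construction reaches any further convex cost.

Entropic regularization removes the obstruction. Define
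$$\mathcal T_h^\varepsilon(\mu,\eta)=\min_{\gamma}\int h(x-y)\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\,|\,\mu\otimes\eta),$$
where $\gamma$ ranges over couplings of $\mu$ and $\eta$.

**Proposition 3.** *For every convex $h$, every $\varepsilon>0$ and every target, $\mathcal T_h^\varepsilon(\cdot,\nu)$ is DC. So is the Sinkhorn divergence $\mu\mapsto\mathcal T_h^\varepsilon(\mu,\nu)-\frac12\mathcal T_h^\varepsilon(\mu,\mu)-\frac12\mathcal T_h^\varepsilon(\nu,\nu)$.*

### 4.2 Integral Probability Metrics

Let $\mathcal A=-\mathcal A$ be a nonempty family of continuous functions on $\mathbb R^d$ whose oscillations are uniformly bounded on each compact set. Put
$$D_{\mathcal A}(\mu,\nu)=\sup_{f\in\mathcal A}\int f\,d(\mu-\nu).$$
Following Veselý and Zajíček [23], a finite convex function $v$ *controls* $\mathcal A$ on a convex set if $v+f$ is convex there for every $f\in\mathcal A$.

**Theorem 3.** *Let Assumption 1 hold and let $\mathcal F=D_{\mathcal A}(\cdot,\nu)$.*

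*(a) If $\mathcal F$ has a certificate at $\nu$, then $\mathcal A$ has a control on $U$. Conversely, if $v$ controls $\mathcal A$ on an open convex set containing $\Omega$, then $\mathcal F$ is DC on $\Omega$ with $\mathcal F^-(\mu)=\int v\,d\mu$.*

*(b) If $\mathcal A$ is invariant under translations, the following are equivalent:*

1. *$\mathcal F$ is DC;*
2. *$\mathcal F$ has a certificate at $\nu$;*
3. *the functions in $\mathcal A$ have uniformly Lipschitz gradients;*
4. *$D_{\mathcal A}(\frac12\delta_w+\frac12\delta_{-w},\delta_0)\le C|w|^2$ for all $w$.*

For these IPMs, the general concave parts of [4] thus reach no further than the potential energies of [16].

Condition 4 is a computation on three points. Its left side has order $|w|$ near zero for $W_1$, for $SW_1$ and for the bounded-Lipschitz metric. It has order $|w|^{1/2}$ for the square root of the energy distance. None of these losses is DC near $\nu$. For the unsquared MMD of a continuous translation-invariant kernel with spectral measure $\Lambda$, the square of the left side is $\int(1-\cos\langle\omega,w\rangle)^2d\Lambda(\omega)$. By Fatou's lemma and $1-\cos s\le s^2/2$, this loss is DC exactly when $\int|\omega|^4d\Lambda<\infty$.

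Squaring changes the answer. In that case the kernel-splitting hypothesis of [4, Proposition 8] turns out to be necessary.

**Proposition 4.** *Let $k$ be a continuous symmetric kernel, and let $\Omega\supset\operatorname{supp}\nu$. Then $\mathrm{MMD}_k^2(\cdot,\nu)$ is DC on $\Omega$ if and only if $q(x,y)=k(x,x)+k(y,y)-2k(x,y)$ is a difference of Lipschitz convex functions on $\Omega^2$.*

### 4.3 Sliced Losses

Let $SW_p^p(\mu,\nu)$ be the uniform average of $W_p^p(\mu^\theta,\nu^\theta)$ over unit vectors $\theta$, and let $MSW_p^p(\mu,\nu)$ be the maximum. Averaging over directions has a smoothing effect that increases with $d$, so one could expect a threshold below $2$ in high dimension. The threshold does not move.

**Theorem 4.** *Under Assumption 1, in every dimension, $SW_p^p(\cdot,\nu)$ is DC for $p\ge2$, and it is not DC near $\nu$ for $p<2$.*

The proof tests (3) slightly away from the target. We collapse a thin cylinder of $\nu$ onto its axis, which leaves the central part of an open set of projections unchanged. Contractions along the axis are then seen in all those projections without being smoothed.

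Although $W_2^2$, $SW_2^2$ and every maximum over finitely many slices are DC, the maximum over all slices is not.

**Theorem 5.** *Let $d\ge2$, and let $\nu$ have a bounded density and satisfy Assumption 1. Then $MSW_p^p(\cdot,\nu)$ is not DC near $\nu$ for $1\le p\le2$. If $\nu$ is rotation invariant, the same holds for every $p\ge1$.*

For $p=2$, a topological argument produces measures near $\nu$ with arbitrarily many maximizing directions. By Proposition 2, each direction forces a fixed amount of curvature on the same convex function $u$.

## 5 Particle Discretization and Smoothing

Implementations use finitely many particles, and they often smooth the cost. Either modification makes $W_p^p$ DC, and we now measure the size of the resulting decomposition.

Equip $\Omega^n$ with the norm $\|\mathbf x\|^2=\frac1n\sum_i|x_i|^2$, and set $F_n(\mathbf x)=W_p^p(\frac1n\sum_i\delta_{x_i},\nu)$. Let $\|F_n\|_{\rm DC}$ be the infimum of $\operatorname{Lip}F^++\operatorname{Lip}F^-$ over decompositions $F_n=F^+-F^-$ into convex functions on $\Omega^n$. These functions need not be symmetric.

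**Theorem 6.** *Let $\nu$ be uniform on $\Omega=[0,1]^d$ and let $1\le p<2$. For large $n$ and small $\varepsilon$, with constants depending only on $p$ and $d$,*
$$\|F_n\|_{\rm DC}\asymp n^{(2-p)/d},$$
$$\inf\Big\{\|\mathcal F\|_{\rm DC}:\ \sup_{\mathcal P(\Omega)}\big|\mathcal F-W_p^p(\cdot,\nu)\big|\le\varepsilon\Big\}\asymp\varepsilon^{-(2-p)/p}.$$

Both orders are attained with a multiple of the second moment as the convex part. A more elaborate splitting can reduce the size only by a constant factor.

## 6 Conclusion

A Lipschitz objective has a WCCCP majorant exactly when its increase under contractions obeys (3). This condition separates losses that look alike on particles. The energy distance and the Sinkhorn divergences satisfy it, while $W_1$ and its sliced versions violate it at diffuse targets. For transport and sliced transport losses the dividing line is $p=2$. Below that line, the loss has to be modified before a decomposition can be found, and Theorem 6 gives the optimal cost of doing so for $W_p^p$.

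## References

[1] A. Alfonsi, J. Corbetta, B. Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. arXiv:1709.05287.

[2] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[3] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.

[4] C. Bonet, P.-C. Aubin-Frankowski, Y. Mroueh. Difference of convex programming in the Wasserstein space with applications to MMD optimization. arXiv:2606.27767.

[5] G. Cavagnari, G. Savaré, G. E. Sodini. A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. Preprint, 2023.

[6] G. Cozzi, F. Santambrogio. $\lambda$-geodesic convexity of the squared sliced-Wasserstein distance. arXiv:2610.20972.

[7] S. Di Marino, S. Farinelli, E. Naldi. On the stability of proximal operators in Wasserstein spaces under different notions of convexity. arXiv:2607.08209.

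[8] S. Di Marino, A. Gerolin. An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *J. Sci. Comput.*, 2020.

[9] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[10] I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. CVPR, 2019.

[11] I. Ekeland, W. Schachermayer. Law invariant risk measures on $L^\infty(\mathbb R^d)$. *Statistics & Risk Modeling*, 2011.

[12] J. Feydy et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.

[13] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[14] P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.*, 1959.

[15] B. Knaster, C. Kuratowski, S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 1929.

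[16] H. P. H. Luu et al. Non-geodesically-convex optimization in the Wasserstein space. NeurIPS, 2024.

[17] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

[18] A. Müller. Integral probability metrics and their generating classes of functions. *Adv. Appl. Probab.*, 1997.

[19] G. Parker. Some convexity criteria for differentiable functions on the 2-Wasserstein space. *Bull. London Math. Soc.*, 2024.

[20] A. Pinzi, G. Savaré. Totally convex functions, $L^2$-optimal transport for laws of random measures, and solution to the Monge problem. arXiv:2509.01768.

[21] J. Rabin, G. Peyré, J. Delon, M. Bernot. Wasserstein barycenter and its application to texture mixing. SSVM, 2011.

[22] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[23] L. Veselý, L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.*, 1989.

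[24] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[25] A. L. Yuille, A. Rangarajan. The concave-convex procedure (CCCP). NIPS, 2001.

# Appendix

Appendix A lists what remains open. Appendix B constructs the contractions on which we test (3). Appendix C proves the statements of the main text in order.

## A Limitations

Our results concern the existence and the size of decompositions. We do not deduce a lower bound on the number of WCCCP iterations from a large DC norm. We also leave open the classification of singular targets for $W_p^p$ with $1<p<2$, and the max-sliced loss with $p>2$ for targets without rotational symmetry.

## B Contractions

Let $I$ be an interval of length $r$, and let $3I$ be the concentric interval of length $3r$. Divide $I$ into $N$ equal cells, and let $\pi_N$ send each point to the midpoint of its cell.

**Lemma 1.** *If $a$ is nondecreasing on $3I$, then*
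$$\int_Ia(t)\,(t-\pi_N(t))\,dt\le\frac r{8N^2}\int_{3I}|a|.$$
*The distribution functions of $\mathcal L|_I$ and $(\pi_N)_\#\mathcal L|_I$ agree outside $I$ and at the endpoints of the cells. On each cell, their difference has integral zero and $L^1$ norm $r^2/(4N^2)$.*

*Proof.* A cell with midpoint $t_0$ contributes $\int_0^{r/2N}s\,(a(t_0+s)-a(t_0-s))\,ds$. This is at most $r^2/(8N^2)$ times the increment of $a$ over the cell. Comparing $a$ at the endpoints of $I$ with its averages on the outer thirds of $3I$ bounds the total increment by $r^{-1}\int_{3I}|a|$. On each cell, the graph of the difference of the distribution functions forms two right triangles of opposite signs with legs $r/(2N)$. ∎

**Lemma 2 (slabs).** *Let $\mu\ge m\mathcal L|_U$, where $U$ is a ball of radius $2r\sqrt d$, and put $b=mr^{d+1}/8$. For every unit vector $e$ and every $N\ge1$, there is a coupling $X\sim\mu$, $Y\sim\eta$ with*
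$$\eta\preceq\mu,\qquad|X-Y|\le r/N,\qquad W_1(\eta^e,\mu^e)=2b/N.$$
*Moreover, if $\xi\in L^2(\mu)$ satisfies $\xi\in\partial u$ $\mu$-a.e. with $u$ convex, then*
$$\mathbb E\langle\xi(X),X-Y\rangle\le\frac{r}{8N^2}\|\xi\|_{L^2(\mu)}.$$

*Proof.* Take a cube $Q$ of side $r$, concentric with $U$, with an edge parallel to $e$. Then $3Q\subset U$. Apply $\pi_N$ to the $e$-coordinate of the portion $m\mathcal L|_Q$ of $\mu$, and leave the remaining mass in place. Jensen's inequality gives $\eta\preceq\mu$, and Lemma 1 gives the value of $W_1$. The function $\langle\xi,e\rangle$ is a.e. nondecreasing along almost every line parallel to $e$ in $U$. Lemma 1 and Fubini's theorem bound the expectation by $\frac{r}{8N^2}\,m\int_{3Q}|\xi|\le\frac r{8N^2}\|\xi\|_{L^2(\mu)}$. ∎

The next lemma combines Minty's parametrization of a monotone graph [17] with the volume bound from quantization theory [13].

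**Lemma 3 (merging).** *Let $\nu\in\mathcal P(\Omega)$ be non-singular. There are $c,C>0$, depending only on $\nu$ and $\Omega$, with the following property. Let $X\in\Omega$ and $V$ be random vectors with $\|V\|_{L^2}\le L$, where $L>0$, and let $0<\delta\le1$. Then there is a random vector $Y$, obtained by replacing $X$ with its conditional mean on each of finitely many disjoint events, such that*
$$\mathbb E\langle V,X-Y\rangle\le CL\delta^2,\qquad W_1([Y],\nu)\ge c\delta.$$
*If $V\in\partial u(X)$ a.s. with $u$ convex, then also $|X-Y|\le\delta$.*

*Proof.* Fix a measure $\nu_0\le\nu$ of mass $3\tau>0$ with density at most $M$. The event $A=\{|V|\le L/\sqrt\tau\}$ has probability at least $1-\tau$. On $A$, the vector $Z=X+\sqrt\tau\,V/L$ lies within distance one of $\Omega$. Partition this region into $N\le C\delta^{-d}$ sets of diameter at most $\delta$, and partition $A$ according to the set containing $Z$. Let $Y$ be the conditional mean of $X$ on each part, and let $Y=X$ off $A$.

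Let $(X,V)$ and $(X',V')$ be independent draws conditioned on one part. Since $4\langle a,a'\rangle\le|a+a'|^2$, the conditional mean of $\langle V,X-Y\rangle$ on this part is
$$\tfrac12\mathbb E\langle V-V',X-X'\rangle\le\frac L{8\sqrt\tau}\,\mathbb E|Z-Z'|^2\le\frac{L\delta^2}{8\sqrt\tau}.$$
If $V\in\partial u(X)$, monotonicity of $\partial u$ gives $|X-X'|\le|Z-Z'|\le\delta$, and so $|X-Y|\le\delta$.

The law of $Y$ puts mass at least $1-\tau$ on $N$ points. For small $c'$, the balls of radius $c'\delta$ about these points have total $\nu_0$-mass at most $\tau$. Hence $\nu$ has mass at least $2\tau$ outside the balls. Every coupling of $[Y]$ and $\nu$ therefore moves mass at least $\tau$ by at least $c'\delta$. ∎

## C Proofs

### C.1 Proof of Theorem 1

(a) The map $T\mapsto\mathcal F^-(T_\#\mu)$ is convex and $\operatorname{Lip}\mathcal F^-$-Lipschitz on the convex set $L^2(\mu;\Omega)$. It extends to a convex function on $L^2(\mu;\mathbb R^d)$ with the same Lipschitz constant. It therefore has a subgradient $\xi$ at the identity, of norm at most $\operatorname{Lip}\mathcal F^-$.

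Given a coupling $X\sim\mu$, $Y\sim\eta$, put $T(X)=\mathbb E[Y|X]$. Then $T_\#\mu\preceq\eta$, so (1) gives
$$\mathcal F^-(\eta)\ge\mathcal F^-(T_\#\mu)\ge\mathcal F^-(\mu)+\mathbb E\langle\xi(X),Y-X\rangle.$$
This is (2) with $\mathcal G=\mathcal F^+$. For $\eta\preceq\mu$, (1) and (2) give (3).

(b) Again (1) and (2) give (3). Taking $\eta=\mu$ in (3) gives $\mathbb E\langle\xi(X),Y\rangle\le\mathbb E\langle\xi(X),X\rangle$ whenever $X,Y\sim\mu$. By gluing, every coupling of $\mu$ and $\xi_\#\mu$ has the form $(Y,\xi(X))$ for such a pair. Thus $(X,\xi(X))$ is optimal for the quadratic cost. By the Knott–Smith criterion [24, Theorem 2.12], it is concentrated on the graph of $\partial u$ for a proper convex $u$.

(c) The functional $\Delta=\min_{\eta'\preceq\mu}W_2(\cdot,\eta')$ is 1-Lipschitz and vanishes at $\mu$. Given $Y_0,Y_1$, glue $Y_0',Y_1'$ to them with $[Y_i']\preceq\mu$ and $\|Y_i-Y_i'\|_{L^2}=\Delta([Y_i])$. The law of $(1-t)Y_0'+tY_1'$ is again a contraction of $\mu$. By the triangle inequality, $\Delta$ is totally convex.

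Given $X\sim\mu$ and $Y\sim\eta$, choose $Y'$ for $Y$ in the same way. Since $W_2([Y'],\mu)\le2W_2(\eta,\mu)$, (3) applies to $Y'$ when $\eta$ is close to $\mu$. Hence
$$\mathcal F(\eta)\le\mathcal F(\mu)+\mathbb E\langle\xi(X),X-Y'\rangle+(\operatorname{Lip}\mathcal F)\,\Delta(\eta)\le\mathcal F(\mu)+\mathbb E\langle\xi(X),X-Y\rangle+\mathcal G(\eta).\qquad∎$$

### C.2 Proof of Proposition 1

Suppose that $\xi$ is a certificate. Apply Lemma 3 with $X\sim\nu$ and $V=\xi(X)$. The contraction $[Y]$ is within distance $\delta$ of $\nu$, so (3) yields $c\delta^q\le C\delta^2$ for all small $\delta$. This is impossible. ∎

### C.3 Proof of Proposition 2

Let $E\subset\Omega^2$ be a symmetric Borel set, and let $X,X'\sim\mu$ be independent. When $(X,X')\in E$, set $Y=(X+X')/2$ with probability $s$. In all other cases set $Y=X$. By symmetry and Jensen's inequality, $[Y]\preceq\mu$. For small $s>0$, (3) and the supporting property give
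$$\mathbb E[f(Y)-f(X)]\le\mathbb E\langle\xi(X),X-Y\rangle.$$
After symmetrization in $(X,X')$, this is the integral of (4) over $E$, multiplied by $s/2$. Both sides of (4) are symmetric, so (4) holds almost everywhere.

Now suppose $\mu\ge m\mathcal L|_U$. The convex function $u$ is finite a.e. on $U$, hence everywhere on $U$, and $\xi=\nabla u$ Lebesgue-a.e. there. For a.e. $(z,w)$ with $z\pm w\in U$, (4) reads
$$2f(z)-f(z+w)-f(z-w)\le\langle\nabla u(z+w)-\nabla u(z-w),w\rangle.$$
Convolve in $z$ with a nonnegative mollifier of radius $\epsilon$. At points farther than $\epsilon$ from $\partial U$, the smoothed functions $f_\epsilon,u_\epsilon$ satisfy this inequality for all small $w$. Taylor expansion gives $\nabla^2(f_\epsilon+2u_\epsilon)\ge0$. Letting $\epsilon\to0$ finishes the proof. ∎

### C.4 Proof of Theorem 2

**Sufficiency.** Let $h$ be convex. Suppose that $v$ is Lipschitz and convex on $\Omega$, and that $v-h(\cdot-y)$ is convex on $\Omega$ for each $y\in\operatorname{supp}\nu$. Then
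$$\int v\,d\mu-\mathcal T_h(\mu,\nu)=\max_{X\sim\mu,\,Y\sim\nu}\mathbb E[v(X)-h(X-Y)]\tag{5}$$
belongs to $\mathcal C(\Omega)$. It is Lipschitz because $v$ and $h$ are locally Lipschitz. For total convexity, glue to $(X_0,X_1)$ a $Y$ that is optimal for $(1-t)X_0+tX_1$, and use convexity of the integrand in $X$.

If $\nabla h$ is locally Lipschitz, as for $h=|\cdot|^p$ with $p\ge2$, take $v=\kappa|\cdot|^2$ with $\kappa$ large. If $\nu$ has finitely many support points $y_j$, take $v=\sum_jh(\cdot-y_j)$.

**Necessity in (a).** Since $W_p\ge W_1$, this follows from Proposition 1.

**Necessity in (b).** Fix $R>0$. For $|z|\le R$, let $\mu_z$ be the translate of $\nu$ by $z$. All these measures lie in one $\mathcal P(\Omega)$, and $\mathcal T_h(\mu_z,\nu)=h(z)$ by Jensen's inequality. Let $\eta$ be the contraction of $\mu_z$ given by Lemma 2. By Theorem 1(a),
$$\mathcal T_h(\eta,\nu)-h(z)\le A/N^2,$$
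where $A$ and the constant $b$ of that lemma do not depend on $z$, $e$ or $N$.

Let $0<|w|\le b/2$, $q\in\partial h(z)$ and $q'\in\partial h(z+w)$. Suppose that $\zeta=q'-q\ne0$, and choose $e=\zeta/|\zeta|$ and $N=\lfloor b/(2|w|)\rfloor$. The convex function $B(s)=h(z+s)-h(z)-\langle q,s\rangle$ is nonnegative and has subgradient $\zeta$ at $w$. Therefore
$$B(s)\ge|\zeta|\big(\langle e,s\rangle_+-|w|\big).$$

Take an optimal coupling $Y\sim\eta$, $Y'\sim\nu$ for $\mathcal T_h$, and put $S=Y-Y'-z$. Then $\mathbb ES=0$, and
$$\mathbb E\langle e,S\rangle_+=\tfrac12\mathbb E|\langle e,S\rangle|\ge\tfrac12W_1(\eta^e,\mu_z^e)=b/N.$$
Since $|w|\le b/(2N)$, we obtain
$$\frac A{N^2}\ge\mathcal T_h(\eta,\nu)-h(z)=\mathbb EB(S)\ge\frac{|\zeta|\,b}{2N}.$$
As $N\ge b/(4|w|)$, this gives $|q'-q|\le8A|w|/b^2$. The bound holds for all choices of subgradients, so $\partial h$ is single-valued and locally Lipschitz.

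**Necessity in (c).** Suppose that $W_1(\cdot,\nu)$ is DC. Every 1-Lipschitz function supports it at $\nu$. Apply (4) to $f=-|\cdot-w|$ for all rational $w$, and let $w\to(x+y)/2$. This gives
$$|\xi(x)-\xi(y)|\ge2\tag{6}$$
for $\nu\otimes\nu$-a.e. pair $x\ne y$. A nonzero atomless part of $\nu$ would charge the preimage under $\xi$ of some set of diameter one, contradicting (6). Hence $\nu$ is purely atomic.

Suppose that it has infinitely many atoms. Let $y_*$ be an accumulation point of the atoms, let $y_0\ne y_*$ be an atom, and put $\ell=|y_*-y_0|$. Since $d\ge2$, there is a simplex with vertices $z_1,\dots,z_{d+1}$ that contains $y_*$ in its interior, such that no segment $[y_0,z_i]$ contains $y_*$. Form $\mu$ from $\nu$ by moving a small positive mass from $y_0$ to each $z_i$. Any 1-Lipschitz $f$ with $f(y_0)=0$ and $f(z_i)=|z_i-y_0|$ for all $i$ supports $W_1(\cdot,\nu)$ at $\mu$.

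The strict triangle inequality allows us to choose $0<s<\ell/4$ with $\ell+|z_i-y_*|-6s\ge|z_i-y_0|$ for all $i$. For $w\in B(y_*,s)$, the function
$$f_w(x)=\min\big\{|x-y_0|,\ \ell-4s+\big||x-w|-s\big|\big\}$$
is then supporting. It equals $\ell-3s-|x-w|$ on $B(w,s)$.

Let $\xi\in\partial u$ now be a certificate at $\mu$. For distinct atoms $x,y\in B(y_*,s)$, inequality (4) with $f_{(x+y)/2}$ gives (6) again. But $u$ is finite at the $z_i$, hence on the simplex, so its subgradients are bounded near $y_*$. Infinitely many atoms near $y_*$ therefore cannot satisfy (6) pairwise. ∎

### C.5 Proof of Proposition 3

Fix $\Omega$, and let $H$ be the oscillation of $h$ on $\Omega-\Omega$. For $\mu,\eta\in\mathcal P(\Omega)$, the optimal plan has a density of the form $k(x,y)=e^{(f(x)+g(y)-h(x-y))/\varepsilon}$ with respect to $\mu\otimes\eta$, and $k$ integrates to one in each variable [8]. The normalization in $y$ gives $\operatorname{osc}f\le H$. The normalization in $x$ then gives $k\le K:=e^{2H/\varepsilon}$. Put
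$$\mathcal I(\mu,\eta)=K\iint h(x-y)\,d\mu(x)\,d\eta(y),\qquad\mathcal G=\mathcal I-\mathcal T_h^\varepsilon.$$

Let $(X,X')$ be independent of $(Y,Y')$, and let $k=k(X,Y)$ be the optimal density for $[X],[Y]$. Reweighting the probability by $k$ preserves the laws of $X'$ and $Y'$. By the data-processing inequality,
$$\mathcal T_h^\varepsilon([X'],[Y'])\le\mathbb E[k\,h(X'-Y')]+\varepsilon\,\mathbb E[k\log k],$$
with equality when $(X',Y')=(X,Y)$. This shows that $\mathcal T_h^\varepsilon$ is Lipschitz. It also bounds $\mathcal G([X'],[Y'])$ below by
$$\mathbb E[(K-k)h(X'-Y')]-\varepsilon\,\mathbb E[k\log k],$$
which is convex in $(X',Y')$ and gives equality at $(X,Y)$.

Thus $\mathcal G$, like $\mathcal I$, is convex when both arguments follow arbitrary linear interpolations of random vectors. Fixing the second argument at $\nu$, or setting it equal to the first, gives functionals in $\mathcal C(\Omega)$. Since $\mathcal T_h^\varepsilon=\mathcal I-\mathcal G$, both claims follow. ∎

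### C.6 Proof of Theorem 3

(a) Every $f\in\mathcal A$ supports $\mathcal F$ at $\nu$, so Proposition 2 gives the control $v=2u$.

Conversely, the convex functions $v+f$ have uniformly bounded oscillation on a neighborhood of $\Omega$. They are therefore uniformly Lipschitz on $\Omega$. Consequently
$$\mathcal F(\mu)+\int v\,d\mu=\sup_{f\in\mathcal A}\Big[\int(v+f)\,d\mu-\int f\,d\nu\Big]$$
belongs to $\mathcal C(\Omega)$.

(b) By translation invariance, condition 4 says that $|f(x+w)+f(x-w)-2f(x)|\le2C|w|^2$ for all $f,x,w$. For continuous functions, this means that $C|\cdot|^2\pm f$ is convex. That is equivalent to $\nabla f$ being $2C$-Lipschitz. So 3 and 4 are equivalent, and they imply 1 by part (a). Theorem 1 shows that 1 implies 2.

Assume 2, and let $v$ control $\mathcal A$ on $U=B(x_0,2r)$. For $|a|<r$, the translate $v(\cdot-a)$ controls $\mathcal A$ on $B(x_0,r)$. Averaging these translates against a mollifier gives a smooth control, whose Hessian is bounded on $B(x_0,r/2)$. Hence some $C|\cdot|^2$ controls $\mathcal A$ on that ball. Translating $|\cdot|^2$ changes it by an affine function, so it controls $\mathcal A$ on every ball of radius $r/2$. Since convexity is a local property, 4 follows. ∎

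### C.7 Proof of Proposition 4

Write $\mathcal F(\mu)=\iint k\,d(\mu-\nu)\,d(\mu-\nu)$. Expanding gives
$$\mathcal F(\delta_x)+\mathcal F(\delta_y)-2\mathcal F(\tfrac12\delta_x+\tfrac12\delta_y)=\tfrac12q(x,y).$$
A functional in $\mathcal C(\Omega)$, evaluated at any of these three measures, is a Lipschitz convex function of $(x,y)$. This proves necessity.

For sufficiency, write $\mathcal F(\mu)=\iint q\,d\mu\,d\nu-\frac12\iint q\,d\mu\,d\mu+\text{const}$, and split $q$ as in [4]. Integrating a Lipschitz, jointly convex function against $\mu\otimes\nu$ or $\mu\otimes\mu$ gives an element of $\mathcal C(\Omega)$. ∎

### C.8 Proof of Theorem 4

For $p\ge2$, apply (5) to $h=|\langle\theta,\cdot\rangle|^p$, with a quadratic $v$ independent of $\theta$, and average over $\theta$.

By one-dimensional duality, $SW_1$ is the IPM of the functions $\int g_\theta(\langle\theta,\cdot\rangle)\,d\theta$, where $g$ is jointly measurable, each $g_\theta$ is 1-Lipschitz, and $g_\theta(0)$ is bounded. This class is translation invariant and violates condition 4 of Theorem 3. The case $d=1$ is Theorem 2(a). It remains to treat $d\ge2$ and $1<p<2$.

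**The base measure.** Translate so that $U$ is centered at zero. Choose a cylinder $Z=[-3\ell,3\ell]\times B^{d-1}_\rho\subset U$ with $0<\rho\le\ell$. Let $\mu$ be obtained from $\nu$ by projecting the portion $m\mathcal L|_Z$ onto the axis, where it has linear density $\lambda=m|B^{d-1}_\rho|$. Since $W_2(\mu,\nu)\le\rho$ and $\rho$ can be arbitrarily small, it suffices to show that there is no certificate at $\mu$.

Let $\mu_N\preceq\mu$ be obtained by applying $\pi_N$ to the part of this axial mass in $[-\ell,\ell]$. The first component of a certificate is a.e. nondecreasing and integrable along the axis of $Z$. Thus (3) and Lemma 1 would give
$$SW_p^p(\mu_N,\nu)-SW_p^p(\mu,\nu)\le C/N^2\tag{7}$$
for large $N$.

**Quantiles.** Fix $\theta=(\theta_1,\theta')$ with $\theta_1\ne0$. Let $Q,Q_N,R$ be the quantile functions of $\mu^\theta,\mu_N^\theta,\nu^\theta$, and put $D=Q-R$ and $E=Q_N-Q$. Let $s_0<\dots<s_N$ divide $J=[-\ell|\theta_1|,\ell|\theta_1|]$ evenly. With $F$ the distribution function of $\mu^\theta$, put $I_i=(F(s_{i-1}),F(s_i)]$. The union $I$ of these intervals does not depend on $N$.

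The distribution functions of $\mu^\theta$ and $\mu_N^\theta$ agree outside $J$ and at every $s_i$. Computing the areas between their graphs with Lemma 1, we find that $E=0$ off $I$, and
$$\int_{I_i}E=0,\qquad\int_{I_i}|E|=\frac{\lambda\ell^2|\theta_1|}{N^2}.\tag{8}$$
The left side of (7) is the average over $\theta$ of
$$\Gamma_N(\theta)=\int_I\big(|D+E|^p-|D|^p\big).$$

**Directions close to the axis.** Suppose that $|\theta'|\le|\theta_1|$. For $s\in J$ and $y\in B_\rho^{d-1}$, the set $\{t\in[-3\ell,3\ell]:\theta_1t+\langle\theta',y\rangle\le s\}$ has length $3\ell+(s-\langle\theta',y\rangle)/|\theta_1|$. This is affine in $y$, so its average over $B_\rho^{d-1}$ is its value at $y=0$.

It follows that $\mu^\theta$ and $\nu^\theta$ have the same distribution function on $J$, and so $D=0$ on $I$. By Jensen's inequality and (8),
$$\Gamma_N(\theta)\ge\big(\lambda\ell^2|\theta_1|/N\big)^p.\tag{9}$$

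**Arbitrary directions.** Put $\phi(s)=|s|^{p-1}\operatorname{sgn}s$. Convexity of $|\cdot|^p$ and (8) give
$$\Gamma_N(\theta)\ge p\int_I\phi(D)E\ge-\frac C{N^2}\sum_i\operatorname{osc}_{I_i}\phi(D).$$
The total variation of $D$ is at most $V=2\operatorname{diam}\Omega$. Let $D_\delta$ be $D$ truncated to $[-\delta,\delta]$. The function $\phi$ is $(p-1)$-Hölder with constant $2$, and $\phi(D)-\phi(D_\delta)$ is a $\delta^{p-2}$-Lipschitz function of $D$. Hölder's inequality therefore yields
$$\sum_i\operatorname{osc}_{I_i}\phi(D)\le2N^{2-p}\operatorname{Var}(D_\delta)^{p-1}+\delta^{p-2}V.$$

Taking $\delta=1$ shows that $N^p\Gamma_N(\theta)\ge-C$, uniformly in $N$ and $\theta$. By the coarea formula for functions of bounded variation [9], $\operatorname{Var}(D_\delta)$ is the integral over $[-\delta,\delta]$ of an integrable function, so it tends to zero with $\delta$. Letting first $N\to\infty$ and then $\delta\to0$ gives $\liminf_NN^p\Gamma_N(\theta)\ge0$.

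Fatou's lemma and (9) now show that the left side of (7) is at least $cN^{-p}$ for large $N$. This contradicts (7). ∎

### C.9 Proof of Theorem 5

Write $\mathcal F=MSW_p^p(\cdot,\nu)$.

**The case $p<2$.** The contraction $\eta$ of $\nu$ in Lemma 2 has $\mathcal F(\eta)\ge(2b/N)^p$. A certificate at $\nu$ would give $\mathcal F(\eta)\le C/N^2$ for large $N$, which is impossible.

**The case $p=2$.** Suppose that certificates of norm at most $L$ exist throughout a neighborhood of $\nu$. Translate so that $U=B(0,4r)$. Let $M$ bound the densities of all the projections $\nu^\theta$. For a signed measure of mass zero, let $\|\cdot\|_*$ be the norm dual to the Lipschitz seminorm, so that $W_1(\mu,\eta)=\|\mu-\eta\|_*$.

*Step 1: many maximizing directions.* Fix $N$. Choose pairwise non-parallel unit vectors $e_1,\dots,e_N$, with disjoint closed neighborhoods $S_j=-S_j$ in the sphere. Fix a nonzero, smooth, even function $0\le\chi\le m/4$ supported in $B(0,r)$. For large $\omega$, define the signed measures of mass zero
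$$\sigma_j=\chi(x)\sin(\omega\langle e_j,x\rangle)\,dx.$$
Testing against $\sin(\omega s)/\omega$ gives $\|\sigma_j^{e_j}\|_*\ge c/\omega$. For $\theta\notin S_j$, the component of $e_j$ in $\theta^\perp$ is bounded away from zero. Three integrations by parts along $\theta^\perp$ then bound the density of $\sigma_j^\theta$ by $C_N\omega^{-3}$. Hence $\|\sigma_j^\theta\|_*\le C_N\omega^{-3}$.

Choose a finitely supported positive measure $\alpha$ on $B(0,r)$ such that $\sigma_0=\alpha-\frac m4\mathcal L|_{B(0,r)}$ has mass zero and $\|\sigma_0\|_*\le\omega^{-3}$. For $t$ in the probability simplex of $\mathbb R^N$, set
$$\mu_t=\nu+\sigma_0+\sum_{j=1}^Nt_j\sigma_j.$$
These are probability measures with $\mu_t\ge\alpha+\frac m2\mathcal L|_U$. They converge to $\nu$ as $\omega\to\infty$, uniformly in $t$.

Some $t_j$ is at least $1/N$, and for this index
$$W_2(\mu_t^{e_j},\nu^{e_j})\ge c/(N\omega)-C_N\omega^{-3}.$$
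On the other hand, if $\theta\notin\bigcup_{t_j>0}S_j$, then
$$W_2^2(\mu_t^\theta,\nu^\theta)\le\operatorname{diam}\Omega\cdot W_1(\mu_t^\theta,\nu^\theta)\le C_N\omega^{-3}.$$
For large $\omega$, every maximizing direction for $\mu_t$ therefore lies in $\bigcup_{t_j>0}S_j$.

The sets $K_j=\{t:S_j\text{ contains a maximizing direction for }\mu_t\}$ are closed. Each $t$ belongs to $K_j$ for some $j$ with $t_j>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [15] states that such a family has a common point. We obtain a measure $\mu=\mu_t$, as close to $\nu$ as we wish, with $N$ pairwise non-parallel maximizing directions $\theta_1,\dots,\theta_N$.

*Step 2: curvature of the certificate.* Let $\xi\in\partial u$ be a certificate at $\mu$ of norm at most $L$. Let $\Phi_j:\mathbb R\to\mathbb R$ be a convex function whose subdifferential carries the optimal plan from $\mu^{\theta_j}$ to $\nu^{\theta_j}$. Then $g_j(s)=s^2-2\Phi_j(s)$ is a Kantorovich potential. Since $\theta_j$ is maximizing, $g_j(\langle\theta_j,\cdot\rangle)$ supports $\mathcal F$ at $\mu$.

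An atom of $\mu^{\theta_j}$ of mass $a$ at $s$ is sent into $\partial\Phi_j(s)$, so this interval has length at least $a/M$. Thus $g_j''\le2\mathcal L-\frac2M\alpha^{\theta_j}$ as measures. By Proposition 2, on $U$,
$$\Delta u+\mathcal L\ge\frac1M\beta_j,\qquad\beta_j=\sum_{x\in\operatorname{supp}\alpha}\alpha(\{x\})\,\mathcal H^{d-1}|_{x+\theta_j^\perp}.$$
The measures $\beta_j$ are mutually singular, so $\Delta u+\mathcal L\ge M^{-1}\sum_j\beta_j$ on $U$.

Each of the hyperplanes meets $B(0,2r)$ in area at least $cr^{d-1}$, and $\alpha$ has mass $\frac m4|B(0,r)|$. Hence $(\Delta u+\mathcal L)(B(0,2r))\ge cN$. On the other hand, integrating $\Delta u$ against a fixed cutoff gives
$$\Delta u(B(0,2r))\le C\int_U|\nabla u|\le2CL/m.$$
The constants in these two bounds are independent of $N$ and $\omega$. Taking $N$ large gives a contradiction.

**Rotation-invariant targets and $p>2$.** Let $\mu=(1-\tau)\nu+\tau\delta_0$ with $\tau>0$ small. Every direction is maximizing, and one Kantorovich potential
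$$g(s)=\min_{y\in\operatorname{supp}\nu^\theta}\big(|s-y|^p-\psi(y)\big)$$
serves for all of them. Since $\nu^\theta$ is atomless, the atom of $\mu^\theta$ at zero is sent to more than one point. At $s=0$ the minimum is therefore attained by two differentiable functions with different slopes. It follows that $g(s)+g(-s)-2g(0)\le-c|s|$ for small $s$.

Suppose that $\xi\in\partial u$ is a certificate at $\mu$. Choose a point $x\in U$ at which $u$ is differentiable, and a unit vector $\theta\perp x$. By Proposition 2, $s\mapsto2u(x+s\theta)+g(s)$ is convex near zero. Its symmetric second difference at zero is at most $-c|s|+o(s)$, which is negative for small $s\ne0$. This is a contradiction. ∎

### C.10 Proof of Theorem 6

**Particles, lower bound.** Let $F_n=F^+-F^-$ with convex $F^\pm$ and $\operatorname{Lip}F^-\le L$. Averaging over permutations does not increase Lipschitz constants, so we may assume that both parts are symmetric.

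There is a configuration $\mathbf x$ with $F_n(\mathbf x)\le Cn^{-p/d}$. For example, take $x_i=H(i/n)$, where $H:[0,1]\to[0,1]^d$ is the measure-preserving, $1/d$-Hölder Hilbert curve. Let $\mathbf v$ be a subgradient of $F^-$ at $\mathbf x$ with $\|\mathbf v\|\le L$.

Apply Lemma 3 on the uniform probability space $\{1,\dots,n\}$, with $X(i)=x_i$ and $V(i)=v_i$. The resulting configuration $\mathbf y$ is an average of permutations of $\mathbf x$, so $F^+(\mathbf y)\le F^+(\mathbf x)$. Hence
$$(c\delta)^p\le F_n(\mathbf y)\le F_n(\mathbf x)+\langle\mathbf v,\mathbf x-\mathbf y\rangle\le Cn^{-p/d}+CL\delta^2.$$
Taking $\delta=An^{-1/d}$, with $A$ a sufficiently large constant, gives $L\ge cn^{(2-p)/d}$.

**Particles, upper bound.** We have
$$F_n(\mathbf x)=\min\frac1n\sum_i\int|x_i-y|^p\,d\nu_i(y),$$
where the minimum is over probability measures with $\frac1n\sum_i\nu_i=\nu$. Each $\nu_i$ has density at most $n$.

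If $d+p>2$, the Hessian of $x\mapsto\int|x-y|^p\,d\nu_i(y)$ is bounded by $p\int|x-y|^{p-2}d\nu_i(y)$. Splitting this integral at $|x-y|=n^{-1/d}$ bounds it by $\kappa=Cn^{(2-p)/d}$. If $d=p=1$, the second derivative is $2\nu_i$, and the same bound holds.

Therefore $\frac\kappa2\|\mathbf x\|^2-F_n(\mathbf x)$ is a supremum of convex functions. Since $\operatorname{Lip}F_n\le C$, this decomposition has size at most $C\kappa$.

**Approximation.** Let $\mathcal F$ be within $\varepsilon$ of $W_p^p(\cdot,\nu)$, with $\|\mathcal F\|_{\rm DC}<L$. Theorem 1(a) and Lemma 3, applied at $\nu$, give
$$(c\delta)^p-2\varepsilon\le CL\delta^2.$$
Choosing $(c\delta)^p=4\varepsilon$ yields $L\ge c\varepsilon^{1-2/p}$.

Conversely, the convex cost $h(z)=(|z|^2+\varepsilon^{2/p})^{p/2}$ satisfies $0\le h-|\cdot|^p\le\varepsilon$ and $\nabla^2h\le p\,\varepsilon^{1-2/p}I_d$. By (5), the functional $\mathcal T_h(\cdot,\nu)$ attains the stated order. ∎
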